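# Iteration-Complexity of the Inexact Generalized Forward–Backward Algorithm: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the pointwise iteration-complexity theorem of Liang, Fadili and Peyré for inexact, relaxed iterations of an averaged operator on a Hilbert space. The hypotheses and constants are unchanged. The key observation is that nonexpansiveness, applied to two consecutive iterates, puts the new residual at least as close to the error vector as the old one. One telescoping sum then gives the rate. Convergence of the iterates, which the original proof imports, follows as a corollary. We also derive the ergodic bound and the bounds for the Generalized Forward–Backward (GFB) algorithm.

## 1. Introduction

### 1.1 Problem statement

Let $\mathcal H$ be a real Hilbert space. A common model in imaging and learning is
$$\min_{x\in\mathcal H}\ f(x)+\sum_{i=1}^n h_i(x),\tag{1}$$
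where all functions are proper, convex and lower semicontinuous, and $\nabla f$ is $\beta^{-1}$-Lipschitz. We work with the more general inclusion
$$\text{find }x\in\mathcal H\text{ such that }\ 0\in Bx+\sum_{i=1}^nA_ix,\tag{2}$$
which is assumed to have a solution. Each $A_i$ is maximal monotone, and $B$ is $\beta$-cocoercive, that is, $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$.

Problem (1) corresponds to $A_i=\partial h_i$ and $B=\nabla f$, which is $\beta$-cocoercive by the Baillon–Haddad theorem. Its minimizers are the solutions of (2) whenever $\partial\sum_ih_i=\sum_i\partial h_i$. The qualification condition in [1] guarantees this equality; see [2].

The GFB algorithm of Raguet, Fadili and Peyré [3] solves (2) using the resolvents $J_i=(\mathrm{Id}+\frac{\gamma}{\omega_i}A_i)^{-1}$. The vectors $\varepsilon_1^k$ and $\varepsilon_{2,i}^k$ below are evaluation errors.

> **Algorithm 1 (inexact GFB).** Choose weights $\omega_i>0$ with sum $1$, a step $\gamma\in\,]0,2\beta[$, and points $z_i^0\in\mathcal H$. Put $\alpha=\frac{2\beta}{4\beta-\gamma}$ and choose $\lambda_k\in\,]0,1/\alpha[$. For $k=0,1,\dots$, compute
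> $$\begin{aligned}x^k&=\textstyle\sum_i\omega_iz_i^k,\\ v_i^{k+1}&=J_i(2x^k-z_i^k-\gamma Bx^k+\varepsilon_1^k)+\varepsilon_{2,i}^k,\\ z_i^{k+1}&=z_i^k+\lambda_k(v_i^{k+1}-x^k).\end{aligned}$$

This is an inexact Krasnosel'skiĭ–Mann iteration. Without errors, the $O(1/\sqrt k)$ decay of the residual is proved in [4] for resolvents and in [5] for general relaxations. Convergence under summable errors is due to Combettes [6]. Liang, Fadili and Peyré [1] obtained a rate with errors, and the journal version [7] keeps their argument.

Later work weakens the assumption on the errors. Davis and Yin [8] use an inner-product computation and a lemma on summable sequences. Bravo, Cominetti and Pavez-Signé [9] treat normed spaces through a Markov reward process. Combettes and Madariaga [10] treat stochastic errors through an extension of Olivier's theorem.

### 1.2 Contributions

We reprove all three parts of the main theorem of [1], which is Theorem 1 below. No new rate is claimed. The argument is simpler in three ways.

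1. **The residual estimate is immediate.** In [1] it takes three lemmas: firm nonexpansiveness of the rescaled residual map, a cocoercivity inequality along the iterates, and a quadratic expansion. The proof in [8] makes a similar computation. We replace this chain by
$$\|e^{k+1}-\varepsilon^k\|\le\|e^k-\varepsilon^k\|,\tag{3}$$
where $e^k$ is the residual and $\varepsilon^k$ the error. Inequality (3) is the definition of nonexpansiveness for the $k$-th relaxed operator, written at two consecutive iterates and divided by $\lambda_k$.
2. **There is one summation.** A telescoping sum replaces the double sum of [1, 7, 8] and gives both pointwise bounds.
3. **No convergence theorem is imported.** The proof in [1] takes convergence from [6] and uses it on the way to the rate. We prove the rate first and deduce convergence from it.

We have not seen the inexact residual estimate derived through (3). With no errors and constant relaxation, (3) is the familiar fact that successive displacements do not increase.

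The other ingredients are known. The distance estimate is the one in [1]. Potentials containing a weighted squared residual are standard; see [11] and the proof of [10, Theorem 1.4]. Comparison with a restarted exact iteration goes back to Brézis and Lions [4] and Lemaire [12]; see also [13]. The weak cluster point argument is Opial's [14]. The direct verification that the GFB operator is averaged follows the idea of Davis and Yin [15]. Theorems 2–4 are deduced essentially as in [1] and are included for completeness.

## 2. Iteration-complexity bounds

### 2.1 Preliminaries

An operator is nonexpansive if it is $1$-Lipschitz. For $\alpha\in\,]0,1[$, an operator $T$ is $\alpha$-averaged if $T=(1-\alpha)\mathrm{Id}+\alpha R$ with $R$ nonexpansive.

Give $\mathcal H^n$ the inner product $\langle z,w\rangle=\sum_i\omega_i\langle z_i,w_i\rangle$, and identify $x\in\mathcal H$ isometrically with $(x,\dots,x)$. Then $Pz=\sum_i\omega_iz_i$ is the orthogonal projection onto $\mathcal H$.

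Put $Jz=(J_iz_i)_i$. Resolvents of maximal monotone operators are single-valued and everywhere defined [2]. Monotonicity of the $A_i$ gives
$$\langle Jz-Jw,\ (z-w)-(Jz-Jw)\rangle\ge0.\tag{4}$$
In particular, $J$ is nonexpansive.

### 2.2 GFB as an inexact fixed point iteration

Define
$$Uz=J(2Pz-z-\gamma BPz),\qquad Tz=z-Pz+Uz.$$
This $T$ is the composition $\frac12[(2J-\mathrm{Id})(2P-\mathrm{Id})+\mathrm{Id}]\circ(\mathrm{Id}-\gamma BP)$ of [1], written out. For the iterates of Algorithm 1, put $u^{k+1}=Uz^k$ and $\varepsilon^k=v^{k+1}-u^{k+1}$.

**Proposition 1.**

(i) *$T$ is $\alpha$-averaged with $\alpha=\frac{2\beta}{4\beta-\gamma}$, and it has a fixed point.*

(ii) *Algorithm 1 satisfies $\|\varepsilon^k\|\le\|\varepsilon_1^k\|+\|(\varepsilon_{2,i}^k)_i\|$ and*
$$z^{k+1}=z^k+\lambda_k(Tz^k+\varepsilon^k-z^k).\tag{5}$$

*Proof.* (i) Fix two points of $\mathcal H^n$. Let $z,x,b,u$ be the differences between the values of $\mathrm{Id},P,BP,U$ at these points. The corresponding difference for $\mathrm{Id}-T$ is $e=x-u$. We have $\langle x,z\rangle=\|x\|^2$ and $\langle x,b\rangle\ge\beta\|b\|^2$. Hence (4) gives
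$$\begin{aligned}0&\le\langle x-e,\ x+e-z-\gamma b\rangle\\&\le\langle e,z\rangle-\|e\|^2+\gamma\big(\langle e,b\rangle-\beta\|b\|^2\big)\\&\le\langle e,z\rangle-\Big(1-\frac{\gamma}{4\beta}\Big)\|e\|^2=\langle e,z\rangle-\frac{\|e\|^2}{2\alpha}.\end{aligned}$$
Thus $\|z-e/\alpha\|\le\|z\|$, so $R=\mathrm{Id}-(\mathrm{Id}-T)/\alpha$ is nonexpansive.

Now let $x$ solve (2), with $Bx+\sum_ia_i=0$ and $a_i\in A_ix$. The point $z$ with components $z_i=x-\gamma Bx-\frac{\gamma}{\omega_i}a_i$ satisfies $Pz=x=Uz$. It is therefore fixed by $T$.

(ii) The error bound holds because $J$ is nonexpansive. Equation (5) follows from $Tz^k-z^k=u^{k+1}-x^k$. ∎

### 2.3 Complexity bounds for the iteration (5)

Here $T$ is any $\alpha$-averaged operator on a real Hilbert space, and $z^\star$ is any fixed point of $T$. The sequence $(z^k)$ obeys (5) with $\lambda_k\in\,]0,1/\alpha[$. Following [1], write
$$e^k=z^k-Tz^k,\qquad T_k=\mathrm{Id}+\lambda_k(T-\mathrm{Id}),\qquad d_0=\|z^0-z^\star\|,$$
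$$\tau_k=\lambda_k\big(\tfrac1\alpha-\lambda_k\big),\qquad\underline\tau=\inf_k\tau_k,\qquad\overline\tau=\sup_k\tau_k,$$
$$\nu_1=2\sup_k\|T_kz^k-z^\star\|+\sup_k\lambda_k\|\varepsilon^k\|,\qquad\nu_2=2\sup_k\|e^k-e^{k+1}\|.$$

**Theorem 1 (pointwise bound for (5), [1]).**

(i) *If $\sum_k\tau_k=\infty$ and $\sum_k\lambda_k\|\varepsilon^k\|<\infty$, then $\|e^k\|\to0$ and $(z^k)$ converges weakly to a fixed point of $T$.*

(ii) *Suppose that $0<\inf_k\lambda_k\le\sup_k\lambda_k<1/\alpha$ and $\sum_k(k+1)\|\varepsilon^k\|<\infty$. Then*
$$C_1=\nu_1\sum_{j\ge0}\lambda_j\|\varepsilon^j\|+\nu_2\overline\tau\sum_{j\ge0}(j+1)\|\varepsilon^j\|<\infty\quad\text{and}\quad\|e^k\|\le\sqrt{\frac{d_0^2+C_1}{\underline\tau\,(k+1)}}.$$

(iii) *Suppose in addition that $(\lambda_k)$ is nondecreasing and $\lambda_0\ge\frac1{2\alpha}$. Then*
$$C_2=\nu_1\sum_{j\ge0}\lambda_j\|\varepsilon^j\|+\nu_2\tau_0\sum_{j\ge0}(j+1)\|\varepsilon^j\|<\infty\quad\text{and}\quad\|e^k\|\le\sqrt{\frac{d_0^2+C_2}{\tau_k(k+1)}}.$$

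In [1], the error condition of (ii) is not repeated in (iii), but it is implicit in the assertion that $C_2$ is finite.

For the ergodic bound, put $\Lambda_k=\sum_{j=0}^k\lambda_j$ and $\bar e^k=\Lambda_k^{-1}\sum_{j=0}^k\lambda_je^j$.

**Theorem 2 (ergodic bound for (5), [1]).** *If $C_3=\sum_{j\ge0}\lambda_j\|\varepsilon^j\|$ is finite, then $\|\bar e^k\|\le2(d_0+C_3)/\Lambda_k$.*

### 2.4 Complexity bounds for the inclusion (2)

Return to Algorithm 1, and put $g^k=\gamma^{-1}(x^k-Pu^{k+1})-Bx^k$.

**Theorem 3 (pointwise bound for (2), [1]).** *The vector $g^k$ belongs to $\sum_iA_iu_i^{k+1}$. Under the hypotheses of Theorem 1(iii),*
$$\|g^k+BPu^{k+1}\|\le\frac1\gamma\sqrt{\frac{d_0^2+C_2}{\tau_k(k+1)}}.$$

Define the averaged quantities
$$\bar x^k=\frac1{\Lambda_k}\sum_{j=0}^k\lambda_jx^j,\qquad\bar u^k=\frac1{\Lambda_k}\sum_{j=0}^k\lambda_ju^{j+1},\qquad\bar g^k=\gamma^{-1}(\bar x^k-P\bar u^k)-B\bar x^k.$$

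**Theorem 4 (ergodic bound for (2), [1]).** *If $C_3$ is finite, then $\|\bar g^k+BP\bar u^k\|\le2(d_0+C_3)/(\gamma\Lambda_k)$.*

## 3. Proofs

### 3.1 Preparatory lemmata

Iteration (5) reads $z^{k+1}=T_kz^k+\lambda_k\varepsilon^k$. The operator $T_k=(1-\alpha\lambda_k)\mathrm{Id}+\alpha\lambda_kR$ is a convex combination of nonexpansive operators, so it is nonexpansive. Every fixed point of $T$ is fixed by $R$ and by $T_k$.

Put $\delta_m=\sum_{j\ge m}\lambda_j\|\varepsilon^j\|$. Each set of hypotheses in Theorems 1–4 implies $\delta_0<\infty$, and we assume this from now on.

**Lemma 1.** *If $y^{k+1}=T_ky^k$ for all $k\ge m$, then $\|z^k-y^k\|\le\|z^m-y^m\|+\delta_m$ for all $k\ge m$.*

*Proof.* Sum the inequalities $\|z^{j+1}-y^{j+1}\|\le\|z^j-y^j\|+\lambda_j\|\varepsilon^j\|$. ∎

Taking $y^k\equiv z^\star$ gives $\|z^k-z^\star\|\le d_0+\delta_0$. Since $T_k$ and $T$ are nonexpansive and fix $z^\star$, it follows that $\nu_1$ and $\nu_2$ are finite.

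**Lemma 2.** *With $s_k=\tau_0+\dots+\tau_k$,*
$$s_k\|e^k\|^2\le d_0^2+\sum_{j<k}(\nu_1\lambda_j+\nu_2s_j)\|\varepsilon^j\|.\tag{6}$$

*Proof.* We have $T_kz^k=z^{k+1}-\lambda_k\varepsilon^k$ and $T_kz^{k+1}=z^{k+1}-\lambda_ke^{k+1}$. Together with (5), this gives
$$T_kz^k-T_kz^{k+1}=\lambda_k(e^{k+1}-\varepsilon^k),\qquad z^k-z^{k+1}=\lambda_k(e^k-\varepsilon^k).$$
Since $T_k$ is nonexpansive, (3) holds. Squaring it yields
$$\|e^{k+1}\|^2-\|e^k\|^2\le2\langle\varepsilon^k,e^{k+1}-e^k\rangle\le\nu_2\|\varepsilon^k\|.\tag{7}$$

Next, in the identity
$$\|(1-t)a+tb\|^2+t(1-t)\|a-b\|^2=(1-t)\|a\|^2+t\|b\|^2,$$
take $t=\alpha\lambda_k$, $a=z^k-z^\star$ and $b=Rz^k-z^\star$. Here $a-b=e^k/\alpha$ and $\|b\|\le\|a\|$, so
$$\|T_kz^k-z^\star\|^2+\tau_k\|e^k\|^2\le\|z^k-z^\star\|^2.\tag{8}$$

Let $V_k=\|T_kz^k-z^\star\|^2+s_k\|e^k\|^2$. By (8), $V_0\le d_0^2$. Using (8) at index $k+1$, then (7), then the definition of $\nu_1$, we get
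$$\begin{aligned}V_{k+1}&\le\|z^{k+1}-z^\star\|^2+s_k\|e^{k+1}\|^2\\&\le\big(\|T_kz^k-z^\star\|+\lambda_k\|\varepsilon^k\|\big)^2+s_k\big(\|e^k\|^2+\nu_2\|\varepsilon^k\|\big)\\&\le V_k+(\nu_1\lambda_k+\nu_2s_k)\|\varepsilon^k\|.\end{aligned}$$
Summing proves (6). ∎

### 3.2 Proofs of the main results

**Proof of Theorem 1.**

(ii) The hypotheses give $\underline\tau>0$ and $C_1<\infty$. Insert $s_j\le(j+1)\overline\tau$ and $s_k\ge(k+1)\underline\tau$ in (6).

(iii) The function $\lambda\mapsto\lambda(\frac1\alpha-\lambda)$ decreases for $\lambda\ge\frac1{2\alpha}$, so $(\tau_k)$ is nonincreasing and $C_2=C_1<\infty$. Insert $s_j\le(j+1)\tau_0$ and $s_k\ge(k+1)\tau_k$ in (6).

(i) Fix $m$ and restart without errors: put $y^m=z^m$ and $y^{k+1}=T_ky^k$ for $k\ge m$. Lemma 2, applied to this sequence, gives
$$(\tau_m+\dots+\tau_k)\|y^k-Ty^k\|^2\le\|z^m-z^\star\|^2,$$
so $y^k-Ty^k\to0$. Since $\mathrm{Id}-T$ is $2$-Lipschitz, Lemma 1 gives $\limsup_k\|e^k\|\le2\delta_m$. Letting $m\to\infty$ shows that $\|e^k\|\to0$.

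For any fixed point $p$, Lemma 1 gives $\limsup_k\|z^k-p\|\le\|z^m-p\|+\delta_m$. Taking the lower limit in $m$ shows that $\|z^k-p\|$ converges.

Suppose a subsequence of $(z^k)$ converges weakly to a point $p$. Along it, for every $q$,
$$\|z^k-q\|^2-\|z^k-p\|^2=\|p-q\|^2+2\langle z^k-p,p-q\rangle\longrightarrow\|p-q\|^2.\tag{9}$$
For $q=Tp$ the limit is at most $0$, because $\|z^k-Tp\|\le\|e^k\|+\|z^k-p\|$. Hence $Tp=p$.

If $q$ is the weak limit of another subsequence, it is also fixed, so the left side of (9) converges along the whole sequence. Its limit is $\|p-q\|^2$, and by symmetry also $-\|p-q\|^2$. Thus $p=q$. The bounded sequence $(z^k)$ has only one weak sequential cluster point, so it converges weakly to that fixed point. ∎

**Proof of Theorem 2.** Summing (5) gives
$$\Lambda_k\bar e^k=(z^0-z^\star)-(z^{k+1}-z^\star)+\sum_{j=0}^k\lambda_j\varepsilon^j.$$
The three terms have norms at most $d_0$, $d_0+C_3$ (by Lemma 1) and $C_3$. ∎

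**Proof of Theorems 3 and 4.** By the definition of $J_i$,
$$\frac{\omega_i}{\gamma}\big(2x^k-z_i^k-\gamma Bx^k-u_i^{k+1}\big)\in A_iu_i^{k+1}.$$
The vectors on the left sum to $g^k$, which proves the inclusion.

The operator $G=\mathrm{Id}-\gamma B$ is nonexpansive, since cocoercivity gives
$$\|Gx-Gy\|^2\le\|x-y\|^2-\gamma(2\beta-\gamma)\|Bx-By\|^2.$$
As $e^k=x^k-u^{k+1}$ and $\bar e^k=\bar x^k-\bar u^k$, we obtain
$$\gamma\|g^k+BPu^{k+1}\|=\|Gx^k-GPu^{k+1}\|\le\|Pe^k\|\le\|e^k\|,$$
$$\gamma\|\bar g^k+BP\bar u^k\|=\|G\bar x^k-GP\bar u^k\|\le\|P\bar e^k\|\le\|\bar e^k\|.$$
By Proposition 1, Theorems 1(iii) and 2 apply to the right-hand sides. ∎

## References

[1] J. Liang, J. M. Fadili and G. Peyré, "Iteration-complexity of a generalized forward backward splitting algorithm," arXiv:1310.6636, 2013.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

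[3] H. Raguet, J. Fadili and G. Peyré, "A generalized forward-backward splitting," *SIAM J. Imaging Sci.*, vol. 6, 2013.

[4] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel J. Math.*, vol. 29, 1978.

[5] R. Cominetti, J. A. Soto and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, vol. 199, 2014.

[6] P. L. Combettes, "Solving monotone inclusions via compositions of nonexpansive averaged operators," *Optimization*, vol. 53, 2004.

[7] J. Liang, J. Fadili and G. Peyré, "Convergence rates with inexact non-expansive operators," *Math. Program.*, vol. 159, 2016; arXiv:1404.4837.

[8] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," arXiv:1406.4834, 2014.

[9] M. Bravo, R. Cominetti and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces," arXiv:1705.09340, 2017.

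[10] P. L. Combettes and J. I. Madariaga, "Almost supermartingale extensions of Olivier's theorem," arXiv:2607.02489, 2026.

[11] J. Diakonikolas and P. Wang, "Potential function-based framework for minimizing gradients in convex and min-max optimization," *SIAM J. Optim.*, vol. 32, 2022.

[12] B. Lemaire, "Stability of the iteration method for non expansive mappings," *Serdica Math. J.*, vol. 22, 1996.

[13] H. Ouyang, "On the stability of Krasnosel'skiĭ–Mann iterations," arXiv:2203.04527, 2022.

[14] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

[15] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued Var. Anal.*, vol. 25, 2017.
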